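# On heavy-ball penalty methods and the spurious stationary points of problems with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A general nonlinear programming algorithm, applied to a mathematical program with equilibrium constraints (MPEC), may converge to a point that admits feasible descent directions. Andreani and Martínez suggested that convergence to arbitrary feasible points is unlikely. We prove a measure-theoretic statement of this kind for an augmented Lagrangian method that takes heavy-ball steps on a prescribed slow schedule. The method is deterministic, uses only gradients and ignores the complementarity structure.

For $C^\infty$ data and almost every initial position and velocity, all late outer iterates of a bounded run satisfy approximate second-order conditions. No constraint qualification is needed for this. Suppose that a limit point of these iterates is feasible and satisfies MPEC-LICQ. Then it is M-stationary. If the data are analytic, it is a KKT point, without any strict complementarity assumption. For almost every linear perturbation of the objective in all the variables, it is a strict local minimizer and the whole sequence converges to it. The proof compares the volume that the iteration can contract with the volume of the states that linger near a saddle point.

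**Keywords.** Equilibrium constraints, augmented Lagrangian methods, heavy-ball method, saddle points, optimality conditions.

**AMS:** 90C33, 90C30

## 1 Introduction

Let $\Phi:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^\ell$ be $C^\infty$ functions of $u=(x,v,w,z)$, where $w,z\in\mathbb R^q$. With slack variables, an MPEC takes the form

$$\text{Minimize }\Phi(u)\quad\text{subject to}\quad G(u)=0,\quad w_iz_i=0\ (i=1,\dots,q),\quad v,w,z\ge0. \tag{1}$$

Let $u^*$ be feasible. The pair $i$ is *degenerate* if $w_i^*=z_i^*=0$. Let $\mathcal F$ consist of the indices of $x$ and of the positive components of $(v^*,w^*,z^*)$. *MPEC-LICQ* holds at $u^*$ if the columns of $G'(u^*)$ with indices in $\mathcal F$ have rank $\ell$.

The point $u^*$ is *weakly stationary* if, for some $\mu^*$, the vector

$$a^*=\nabla\Phi(u^*)+G'(u^*)^T\mu^*\quad\text{satisfies}\quad a^*_{\mathcal F}=0,\quad a^*_v\ge0. \tag{2}$$

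It is *M-stationary* if, in addition, whenever one of $a^*_{w_i},a^*_{z_i}$ is negative for a degenerate pair, the other is zero. It is *strongly stationary* if both are nonnegative for every degenerate pair. Strong stationarity is equivalent to the KKT conditions of the nonlinear program (NLP) (1). Of the three notions, it is the only one that excludes feasible descent directions. See [19].

The Mangasarian-Fromovitz condition fails at every feasible point of (1). Andreani and Martínez [2] asked why general NLP algorithms succeed nevertheless. They showed that a point with the approximate gradient projection (AGP) property [14] is a KKT point, provided that no pair is degenerate and an associated problem is regular. They closed with the opinion that even algorithms with no AGP guarantee are unlikely to converge to arbitrary feasible points.

Later work dealt with degenerate pairs, mostly under MPEC-LICQ. First-order augmented Lagrangian methods guarantee C-stationarity, which is weaker than M-stationarity [9]. Second-order conditions on the subproblems give M-stationarity [3, 20], and strong stationarity if the multipliers of the degenerate pairs are nonzero [20]. Other methods obtain M-stationarity or more by treating the complementarity constraints in a special way [4, 5, 10, 16].

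These are worst-case results, and they do not say how likely a failure is. The known theorems on almost sure avoidance of saddle points [12, 17] do not say it either. They concern infinitely many steps on one function, whereas a penalty method abandons each function after finitely many steps. Escape from saddle points can be very slow [7], and the usual remedy is to inject noise repeatedly [11].

In this paper we show that momentum can replace the noise. In Section 2 we prove the main result, Theorem 1. It says that, from almost every initial position and velocity, a bounded heavy-ball run with suitable parameters finds approximate second-order points of all late subproblems. The subproblems must be uniformly smooth and drawn from finite lists, but they may be chosen adaptively. Their saddle points may be degenerate and nonisolated.

In Section 3 we apply this to an augmented Lagrangian method. For the runs just described, feasible limit points of the outer iterates have the AGP property. Under MPEC-LICQ they are M-stationary, they are KKT points if the data are analytic, and they are strict local minimizers for almost every linear perturbation of $\Phi$. We know of no result of this kind in the literature for a noise-free first-order method that ignores the complementarity structure. Section 4 contains conclusions and limitations.

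## 2 NLP algorithms and saddle points

We first consider an arbitrary sequence of unconstrained subproblems. For $j\ge1$ put

$$m=m_j=8^j,\qquad \theta=1-\frac1m,\qquad h=\frac1{\sqrt{jm}},\qquad T=m^{8/3}.$$

Let $\mathcal Q_j$ be a set of functions on $\mathbb R^n$, fixed in advance.

**Algorithm 1.** An initial state $(\xi^0,p^0)\in\mathbb R^{2n}$ and a first stage $j_0\ge1$ are given. At stage $j=j_0,j_0+1,\dots$, choose $Q_j\in\mathcal Q_j$ by any rule. Starting from the current state, take $m^3$ steps

$$p^{k+1}=\theta p^k-h\nabla Q_j(\xi^k),\qquad \xi^{k+1}=\xi^k+hp^{k+1}. \tag{3}$$

This is Polyak's heavy-ball iteration [18] with momentum $\theta$ and steplength $h^2$.

We divide the indices of a stage into $m^{1/3}$ consecutive *windows* of $T$ indices. The *length* of a set of indices is the sum of $\|\xi^{k+1}-\xi^k\|$ over that set. The *outer iterate* of the stage is an iterate that minimizes $\|p^k\|+\|\nabla Q_j(\xi^k)\|$ within a window of least length. Only first-order information is used to select it.

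Given $s>0$, an iterate $\xi^k$ of stage $j$ is called *good* if

$$\|p^k\|+\|\nabla Q_j(\xi^k)\|\le m^{-1}\qquad\text{and}\qquad\nabla^2Q_j(\xi^k)\succeq-m^{-s}I. \tag{4}$$

**Theorem 1.** *Suppose that:*

*(i) each $\mathcal Q_j$ is a finite set of $C^\infty$ functions, and $\log\#\mathcal Q_j=O(m_j^2)$;*

*(ii) on every ball and for every $r$, the functions in $\bigcup_j\mathcal Q_j$ are uniformly bounded in the $C^r$ norm;*

*(iii) $0<s<1/3$.*

*Then there is a set $Z\subset\mathbb R^{2n}$ of Lebesgue measure zero with the following property. In every run of Algorithm 1 that starts outside $Z$ and has $\{\xi^k\}$ bounded, the outer iterate of stage $j$ is good for all large $j$, and the proportion of good iterates in stage $j$ tends to one.*

We need two lemmas. Fix a closed ball $K$. Let $L\ge1$ bound, on $K$, all the functions and their derivatives up to order three. Constants, and the meaning of "large $j$", depend only on $K$, the families $\mathcal Q_j$ and the exponents. We write $A\lesssim B$ if for every $\kappa>0$ there is $C_\kappa$ such that $A\le C_\kappa m^\kappa B$. For example, $j\lesssim1$.

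Within a stage write $Q=Q_j$ and $E_k=Q(\xi^k)+\frac12\|p^k\|^2$. By (3),

$$h\langle\nabla Q(\xi^k),p^{k+1}\rangle\le\tfrac\theta2\|p^k\|^2+\left(\tfrac\theta2-1\right)\|p^{k+1}\|^2 .$$

If $\xi^k,\xi^{k+1}\in K$ and $j\ge2L$, Taylor's formula therefore gives

$$E_k-E_{k+1}\ge\tfrac12\left(1-\theta-Lh^2\right)\|p^{k+1}\|^2\ge\frac{\|p^{k+1}\|^2}{4m}. \tag{5}$$

We also use Yomdin's quantitative Sard theorem [22]. For $r\ge2$ and $0<\eta\le1$, the set

$$\{Q(\xi)\mid \xi\in K,\ \|\nabla Q(\xi)\|\le\eta\} \tag{6}$$

can be covered by $C\eta^{-n/r}$ intervals of length $\eta$. Here $C$ depends only on $K$, $r$ and a bound for the $C^r$ norm of $Q$. Since $r$ is arbitrary and $|Q|\le L$, the number of intervals is $\lesssim1$, uniformly for $\eta\ge m^{-3}$.

The first lemma says that the iterates hardly move during most windows.

**Lemma 1.** *Assume (ii) and let $0<s'<1/3$. If all the iterates of stage $j$, including its endpoint, lie in $K$, then the proportion of its windows with length greater than $m^{-s'}$ is $o(1)$ as $j\to\infty$, uniformly over such stages.*

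*Proof.* Number the states of the stage from $0$. We first bound the velocity. Let $N=\lceil1/h\rceil$. For large $j$ and $i\le N$ we have $\theta^i\ge1/2$ and $\|p^i-\theta^ip^0\|\le ihL\le2L$. Hence

$$\operatorname{diam}K\ge\|\xi^N-\xi^0\|\ge hN\left(\|p^0\|/2-2L\right).$$

So $p^0$ is bounded. By (5), all $E_k$ and $p^k$ in the stage are bounded by a constant.

Divide the stage into $m^2$ *blocks* of $m$ consecutive indices. For a block define

$$\nu^2=\frac1m\sum_k\|p^{k+1}\|^2,\qquad \Lambda=hm\nu .$$

Its length is at most $\Lambda$, and $\nu^2=j\Lambda^2/m$. By (5), for large $j$,

$$E\text{ decreases by at least }\Lambda^2/m\text{ across the block.} \tag{7}$$

Among the $m$ velocities that define $\nu$, choose $p^{k_1}$ in the first quarter and $p^{k_2}$ in the last quarter, both of norm at most $2\nu$. Call $E_{k_1}$ the *mark* of the block. The marks of successive blocks are nonincreasing. Summing (3), we obtain

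$$h\sum_{k=k_1}^{k_2-1}\nabla Q(\xi^k)=p^{k_1}-p^{k_2}-\frac1m\sum_{k=k_1}^{k_2-1}p^k .$$

The right-hand side has norm at most $5\nu$, and $k_2-k_1\ge m/2$. So the mean of these gradients has norm at most $10j\Lambda/m$.

Let $\bar\xi\in K$ be the mean of the corresponding points. When the gradients are expanded about $\bar\xi$, the linear terms cancel. Thus $\nabla Q(\bar\xi)$ differs from the mean gradient by at most $L\Lambda^2$. (This averaging device is used in the analysis of accelerated methods; see [13].) Also,

$$|E_{k_1}-Q(\bar\xi)|\le\|\nabla Q(\bar\xi)\|\Lambda+L\Lambda^2+2\nu^2 .$$

Put $\eta(l)=jl/m+l^2$. If $\Lambda\le l\le1$, both $\|\nabla Q(\bar\xi)\|$ and $|E_{k_1}-Q(\bar\xi)|$ are at most $C\eta(l)$. By the covering bound for (6), for $m^{-2}\le l\le1$,

$$\text{the marks of blocks with }\Lambda\le l\text{ lie in }\lesssim1\text{ disjoint intervals of length }\eta(l). \tag{8}$$

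Suppose that one of these intervals contains the marks of $N'$ blocks with $l/2<\Lambda\le l$. Applying (7) to all of them except the first and the last gives $(N'-2)l^2/(4m)\le\eta(l)$. Therefore the number of blocks with $l/2<\Lambda\le l$ is $\lesssim1/l+m$. By (7), only $O(m)$ blocks have $\Lambda>1$.

Let $\gamma=1/3-s'$ and $l_0=m^{\gamma-2}$. Call a block *slow* if $\Lambda\le l_0$. Summing over dyadic values of $l$, we see that the number of blocks that are not slow is $\lesssim m^{2-\gamma}$.

Now use (8) with $l=l_0$. For each interval, consider the first and the last slow block with mark in it. Call the blocks strictly between these two a *rest*. There are $\lesssim1$ rests, and they contain all but $\lesssim1$ of the slow blocks. By (7), the sum of $\Lambda^2$ over a rest is at most $m\eta(l_0)\lesssim m^{\gamma-2}$. A rest has at most $m^2$ blocks. So, by the Cauchy-Schwarz inequality, the total length of the rests is $\lesssim m^{\gamma/2}$.

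The indices outside the rests form $\lesssim1$ intervals with $\lesssim m^{3-\gamma}$ elements in all. They meet $\lesssim1+m^{1/3-\gamma}$ windows. Of the remaining windows, $\lesssim m^{s'+\gamma/2}=m^{1/3-\gamma/2}$ have length greater than $m^{-s'}$. There are $m^{1/3}$ windows, so the proportion in question is $\lesssim m^{-\gamma/2}$. □

The second lemma says that very few states can spend a whole window near a point of negative curvature.

**Lemma 2.** *Assume (ii), and let $0<s<s'<1/3$ and $Q\in\mathcal Q_j$. Let $Z(Q)$ be the set of states from which $T$ steps (3) with the function $Q$ produce a path in $K$ of length at most $m^{-s'}$, at one of whose iterates $\lambda_{\min}(\nabla^2Q)\le-m^{-s}$. Then, for large $j$,*

$$\operatorname{vol}Z(Q)\le\exp\left(-m^{2+(1-3s)/12}\right).$$

*Proof.* Put $r=m^{-s'}$ and take an $r$-net of $K$ with $O(r^{-n})$ points. For large $j$, each path in question stays within $2r$ of a net point $\hat\xi$ at which $A=\nabla^2Q(\hat\xi)$ has an eigenvalue not exceeding $-\sigma$, where $\sigma=m^{-s}/2$. Fix such a point. Let $\hat Z$ be the closed set of states whose $T$-step paths stay in $K$ and within $2r$ of $\hat\xi$.

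One of the $n$ intervals $(-100^{1-i}\sigma,-100^{-i}\sigma)$, $i=1,\dots,n$, contains no eigenvalue of $A$. Write it as $(-100\omega^2,-\omega^2)$. This splits $\mathbb R^n$ into two orthogonal invariant subspaces. On the first, which is nontrivial, $A\preceq-100\omega^2I$. On the second, $A\succeq-\omega^2I$. Subscripts $1$ and $2$ will denote components in these subspaces. Since $10^{-n}\sqrt\sigma\le\omega\le\sqrt\sigma$,

$$h\omega\to0,\qquad 1/m=o(h\omega),\qquad \epsilon:=2Lr=o(\omega^2). \tag{9}$$

Take two paths that start in $\hat Z$. Let $\Delta$ and $\Pi$ be the differences of their positions and velocities at some step, and let a prime denote the next step. Then

$$\Pi'=\theta\Pi-hA\Delta+he,\qquad\Delta'=\Delta+h\Pi',\qquad\|e\|\le\epsilon\|\Delta\|.$$

With $B=A+2\omega^2I$, define

$$V_1=\langle\Delta_1,\Pi_1\rangle,\qquad V_2=\|\Pi_2\|^2+\langle\Delta_2,B\Delta_2\rangle,\qquad V=V_1-V_2/\omega .$$

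Observe that $V_2\ge\|\Pi_2\|^2+\omega^2\|\Delta_2\|^2$. We claim that, for large $j$,

$$V\ge0\quad\Longrightarrow\quad V'\ge(1+15h\omega)V. \tag{10}$$

Let $Y=\langle\Delta_1,\Pi_1'\rangle$. Then

$$Y\ge\theta V_1+100h\omega^2\|\Delta_1\|^2-h\epsilon\|\Delta\|^2,$$

$$V_1'=Y+h\|\Pi_1'\|^2\ge(1+16h\omega)Y-64h\omega^2\|\Delta_1\|^2 .$$

If $V\ge0$ then $V_1\ge0$, and (9) gives

$$V_1'\ge(1+15h\omega)V_1+36h\omega^2\|\Delta_1\|^2-2h\epsilon\|\Delta\|^2. \tag{11}$$

Next, $hB\Delta_2=\theta\Pi_2-\Pi_2'+hf$, where $f=2\omega^2\Delta_2+e_2$. Substitute this into the expansion of $V_2'$. For $j\ge2L$ we have $h^2\|B\|\le1-\theta$, and so

$$V_2'\le V_2+2h\langle f,\Pi_2'\rangle\le V_2+h\omega V_2'+h\|f\|^2/\omega .$$

Since $\|f\|^2\le8\omega^2V_2+2\epsilon^2\|\Delta\|^2$, it follows that

$$V_2'\le(1+10h\omega)V_2+4h\epsilon^2\|\Delta\|^2/\omega. \tag{12}$$

Combining (11) and (12),

$$V'\ge(1+15h\omega)V+h\left(5\omega^2-2\epsilon-4\epsilon^2/\omega^2\right)\|\Delta\|^2 .$$

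By (9), this proves (10).

Let $b$ be a unit vector of the first subspace. Suppose that two states of $\hat Z$ differ by $t(b,b)$. Initially $V=t^2$. After $T$ steps, $V\le\|\Delta\|\,\|\Pi\|\le4r\cdot8r/h\le1/h$. So (10) implies $|t|\le h^{-1/2}e^{-7h\omega T}$.

By (3), $\hat Z$ lies in a ball of radius $O(1/h)$. Fubini's theorem gives $\operatorname{vol}\hat Z\le Ch^{-2n}e^{-7h\omega T}$. Finally,

$$h\omega T\ge10^{-n}(2j)^{-1/2}m^{2+(1-3s)/6}.$$

Summing over the net proves the lemma. □

*Proof of Theorem 1.* Fix $K$ and $s'\in(s,1/3)$. A step (3) is a diffeomorphism of $\mathbb R^{2n}$ with Jacobian determinant $\theta^n$, whatever $Q_j$ may be. (This property of momentum methods is well known; see [8].) Fix the choices $Q_{j_0},\dots,Q_j$. The map from the initial state to the first state of any window of stage $j$ is then a diffeomorphism with determinant at least

$$\prod_{i\le j}(1-1/m_i)^{nm_i^3}\ge\exp(-4nm^2).$$

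Let $Z_j$ be the union of the preimages of $Z(Q_j)$ under these maps, over all windows of stage $j$ and all choices of functions. By (i), the number of maps is $\exp(O(m^2))$. By Lemma 2, for large $j$,

$$\operatorname{vol}Z_j\le\exp\left(O(m^2)-m^{2+(1-3s)/12}\right)\le\exp(-m^2). \tag{13}$$

By the Borel-Cantelli lemma, the states that belong to infinitely many $Z_j$ form a null set. Let $Z$ be the union of these null sets over the balls $K$ with center $0$ and integer radius.

Consider a bounded run that starts outside $Z$, and call a window *short* if its length is at most $m^{-s'}$. For large $j$, the second inequality in (4) holds throughout every short window. By Lemma 1, the proportion of short windows tends to one. In particular, a window of least length is short.

By (3), the sum of $\|p^k\|+\|\nabla Q_j(\xi^k)\|$ over a short window, with its first index omitted, is at most $3/h^2=3jm$. So the first inequality in (4) fails for at most $1+3jm^2=o(T)$ of its indices. Both assertions follow. □

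**Remarks**

(i) Stage $j$ ends after $k=O(m^3)$ gradient evaluations. Suppose that the initial state is random with a bounded density. By (13), for large $j$, the probability that the stage stays in $K$ and its outer iterate is not good is $O(\exp(-ck^{2/3}))$ for some $c>0$. The exponents do not depend on the problem. The stage from which the estimate holds does.

(ii) Theorem 1 is false without momentum. Put $\theta=0$ in (3). Let $Q_j=\frac12(65\xi_1^2-\xi_2^2)$ for even $j$, and interchange the variables for odd $j$. Put $\tau_j=h^2m^3$, so that $\tau_{j+1}\le64\tau_j$. For large $j$, a coordinate that is contracted in stage $j$ is multiplied by at most $e^{-65\tau_j}$, and in the next stage by at most $e^{64\tau_j}$. Thus every run converges to $0$, and no iterate is good.

(iii) Cabot, Engler and Gadat [6] studied the continuous heavy-ball equation with vanishing friction for a fixed function, including its preference for minimizers in one dimension.

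## 3 Feasibility and optimality conditions

Consider a general NLP with $C^\infty$ data,

$$\text{Minimize }\Phi(u)\quad\text{subject to}\quad H(u)=0,\quad u_i\ge0\ (i\in\mathcal N). \tag{14}$$

Define $u=u(\xi)$ by $u_i=\xi_i^2$ for $i\in\mathcal N$ and $u_i=\xi_i$ otherwise.

**Algorithm 2.** Fix $0<\beta<1/6$ and a bounded box containing $0$. Apply Algorithm 1 with

$$Q_j(\xi)=\tfrac12\|H(u)\|^2+\varepsilon_j\left[\Phi(u)+\bar\lambda_j^TH(u)\right],\qquad\varepsilon_j=m_j^{-\beta}. \tag{15}$$

Here $\bar\lambda_j$ is any vector in the box whose entries are multiples of $1/m_j$.

The function $Q_j/\varepsilon_j$ is the augmented Lagrangian with penalty parameter $1/\varepsilon_j$. The choice $\bar\lambda_j=0$ gives the quadratic penalty method. One may also round the usual safeguarded multiplier estimate [1].

The hypotheses of Theorem 1 hold with $s=2\beta$. We call a run *typical* if it starts outside the null set $Z$ and $\{\xi^k\}$ is bounded. An *essential limit point* is a limit point of $u^k=u(\xi^k)$ along good iterates. By Theorem 1, in a typical run every limit point of the outer iterates is essential. If $\{u^k\}$ converges, its limit is essential too.

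We omit the indices $j$ and $k$ when no confusion arises. At a good iterate,

$$\|\nabla Q(\xi)\|\le\varepsilon^6,\qquad\nabla^2Q(\xi)\succeq-\varepsilon^2I. \tag{16}$$

Define

$$\lambda=\bar\lambda+H(u)/\varepsilon,\qquad g=\nabla\Phi(u)+H'(u)^T\lambda,\qquad W=\nabla^2\Phi(u)+\sum_l\lambda_l\nabla^2H_l(u).$$

A vector $d$, depending on the point, is *scaled* if $d=O(1)$ and $d_i=O(u_i)$ for $i\in\mathcal N$.

**Lemma 3.** *Let $(\xi,\bar\lambda)$ stay bounded, let $\varepsilon\to0^+$, and suppose that the function defined by (15) satisfies (16). Then, for small $\varepsilon$,*

$$|g_i|\le\varepsilon^5\ \ (i\notin\mathcal N),\qquad\sqrt{u_i}\,|g_i|\le\varepsilon^5\ \text{ and }\ g_i\ge-\varepsilon\ \ (i\in\mathcal N), \tag{17}$$

$$d^TWd\ge-O(\varepsilon)\quad\text{for scaled }d\text{ with }H'(u)d=0. \tag{18}$$

*Proof.* Let $D=u'(\xi)$. Let $\Gamma$ be diagonal, with entries $g_i$ for $i\in\mathcal N$ and $0$ otherwise. Then

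$$\nabla Q=\varepsilon Dg,\qquad\nabla^2Q=D(\varepsilon W+H'^TH')D+2\varepsilon\Gamma,$$

and $\varepsilon W+H'^TH'$ is bounded. The first two bounds in (17) follow at once. If $g_i<-\varepsilon$ for some $i\in\mathcal N$, then $u_i\le\varepsilon^8$. The $i$-th diagonal entry of $\nabla^2Q$ is then at most $O(\varepsilon^8)-2\varepsilon^2$, which contradicts (16).

A scaled vector can be written as $d=D\zeta$, with $\zeta=O(1)$ and $\zeta_i=O(\sqrt{u_i})$ for $i\in\mathcal N$. If $H'd=0$, then $d^TWd\ge-\varepsilon\|\zeta\|^2-2\zeta^T\Gamma\zeta$. This gives (18). □

**Theorem 2.** *Let $u^*$ be an essential limit point of a typical run of Algorithm 2. Then $u^*$ is a KKT point of*

$$\text{Minimize }\tfrac12\|H(u)\|^2\quad\text{subject to}\quad u_i\ge0\ (i\in\mathcal N). \tag{19}$$

*If $H(u^*)=0$, then $u^*$ has the AGP property for (14).*

*Proof.* Take good iterates converging to $u^*$. Since $\varepsilon g\to H'(u^*)^TH(u^*)$, the first assertion follows from (17).

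Let $u+d$ be the projection of $u-\nabla\Phi(u)$ onto the set $\{u'\mid H'(u)(u'-u)=0,\ u'_{\mathcal N}\ge0\}$. The AGP property, as stated in [2], holds if $d\to0$. The vector $d$ is bounded, and

$$\|d\|^2\le-\nabla\Phi(u)^Td=-g^Td.$$

For $i\in\mathcal N$ we have $-g_id_i=g_iu_i-g_i(u_i+d_i)\le O(\varepsilon)$ by (17). The other terms are $O(\varepsilon)$ as well. So $d\to0$. □

We now return to (1), where $H=(G,c)$ and $c_i=w_iz_i$. The proof of part (a) below adapts the second-order arguments of [3, 20] to the squared variables.

**Theorem 3.** *Let $u^*$ be an essential limit point of a typical run of Algorithm 2 applied to (1). Suppose that $u^*$ is feasible and satisfies MPEC-LICQ.*

*(a) The point $u^*$ is M-stationary. Moreover, the Hessian of $\Phi+\mu^{*T}G$ at $u^*$ is positive semidefinite on $\{d\mid G'(u^*)d=0,\ d_i=0\text{ for }i\notin\mathcal F\}$.*

*(b) If $\Phi$ and $G$ are analytic near $u^*$, then the estimates $\lambda$ are bounded along good iterates converging to $u^*$, and $u^*$ is a KKT point of (1).*

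*Proof.* Consider any points that satisfy the hypotheses of Lemma 3, with $u\to u^*$. Interchanging names within pairs, assume that $w^*=0$. Write $\lambda=(\mu,\delta)$ and $a=\nabla\Phi+G'^T\mu$. Then $g$ and $a$ have the same $x$ and $v$ components, and

$$g_{w_i}=a_{w_i}+\delta_iz_i,\qquad g_{z_i}=a_{z_i}+\delta_iw_i,\qquad\delta_i=c_i/\varepsilon+O(1).$$

By (17),

$$\delta_ic_i=w_i(g_{w_i}-a_{w_i})=O(\varepsilon)+O\big(w_i(1+\|\mu\|)\big).$$

If $z_i^*>0$, then $a_{z_i}=g_{z_i}-\delta_ic_i/z_i$. Since $g_{\mathcal F}\to0$, we obtain $a_{\mathcal F}=o(1+\|\mu\|)$. By MPEC-LICQ, $\mu$ is bounded and converges to a vector $\mu^*$ for which (2) holds. Consequently,

$$G(u)=O(\varepsilon),\qquad\delta_ic_i=O(\varepsilon+w_i)\to0. \tag{20}$$

We next construct directions that change $G$ but not $c$, to first order. For $d\in\mathbb R^{\mathcal F}$, let $Pd\in\mathbb R^n$ agree with $d$ on $\mathcal F$. Let its $w_i$ component be $-w_id_{z_i}/z_i$ when $z_i^*>0$, and let all its other components be zero. Then $c'(u)P=0$, and $P$ maps bounded vectors to scaled vectors. By MPEC-LICQ, $G'(u)P$ converges to a surjective matrix. So $R=P(G'P)^\dagger$ is bounded, and

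$$G'R=I,\qquad c'R=0 .$$

Vectors in the range of $P$ vanish on the degenerate pairs. For every $d$,

$$d^TWd=d^T\nabla^2(\Phi+\mu^TG)\,d+2\sum_l\delta_ld_{w_l}d_{z_l}, \tag{21}$$

where $\mu$ is held fixed in the Hessian. If $z_l^*>0$ and $d_{w_l}=-w_ld_{z_l}/z_l$, the $l$-th term of the sum is $o(\|d\|^2)$ by (20).

*Proof of (a).* Let $i$ be a degenerate pair with, say, $a^*_{w_i}<0$. By (17), $\delta_iz_i$ is bounded below by a positive number. So $\delta_i\to\infty$ and $c_i/\varepsilon\to\infty$. In particular $w_i,z_i\ge\varepsilon$ eventually, and (17) gives $g_{w_i},g_{z_i}\to0$. Therefore

$$\delta_iz_i\to-a^*_{w_i},\qquad\delta_iw_i\to-a^*_{z_i}.$$

Suppose that $a^*_{z_i}\ne0$. Then $w_i^2+z_i^2=O(c_i)$. Let $d^0$ have components $w_i$ and $-z_i$ in pair $i$ and zeros elsewhere. The vector $d=d^0-RG'd^0$ is scaled, $H'd=0$ and $\|d\|^2=O(c_i)$. By (18) and (21),

$$-O(\varepsilon)\le O(c_i)-2\delta_ic_i .$$

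Dividing by $c_i$ gives a contradiction. So $u^*$ is M-stationary.

Let $d^*$ belong to the subspace in (a). Apply (18) and (21) to $d=(I-RG')Pd^*_{\mathcal F}$. Since $d\to d^*$, the second assertion follows.

*Proof of (b).* Put $\bar c=\sum_ic_i$, and suppose that $\bar c/\varepsilon\to\infty$ along a subsequence of good iterates converging to $u^*$. Consider the set of all $(\xi,\bar\lambda,\varepsilon,\tau)$ that satisfy (16) together with

$$\varepsilon>0,\qquad\tau>0,\qquad\tau\bar c=\varepsilon .$$

Its closure contains a point $(\xi^*,\bar\lambda^*,0,0)$ with $u(\xi^*)=u^*$, and it is semianalytic near that point. By the curve selection lemma [15], there is an analytic curve that starts at this point for $t=0$ and lies in the set for small $t>0$. Lemma 3 and (20) hold along the curve, and $\bar c/\varepsilon\to\infty$ on it.

Let a dot denote $t\,d/dt$. The components of $u$, $H$, $\lambda$ and $g$ are meromorphic functions of $t$. A nonzero meromorphic function $\varphi$ satisfies

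$$\dot\varphi=(\operatorname{ord}\varphi+o(1))\,\varphi. \tag{22}$$

In particular, $\dot u$ is scaled. Interchange names within degenerate pairs so that $w_i\le z_i$ for all $i$ and small $t$. Then $w_i^2\le c_i$.

Let $b^0$ have $w_i$ component $\dot c_i/z_i$, or $0$ if $c_i\equiv0$, and let its other components be zero. By (22), $b^0_{w_i}=O(w_i)$. Put

$$b=b^0+R(\dot G-G'b^0).$$

Then $b$ is scaled and $H'b=\dot H=H'\dot u$. By (20) and (22), $\|b\|^2=O(\bar c+\varepsilon)$.

For degenerate pairs, $b_{z_i}=0$. For the other pairs, (20) gives $\delta_ib_{w_i}b_{z_i}=O(|\delta_i|c_i)=O(\varepsilon+c_i)$. So, by (21),

$$b^TWb=O(\bar c+\varepsilon).$$

Differentiating the definition of $g$ gives $W\dot u=\dot g-H'^T\dot\lambda$. Apply (18) to $d=\dot u-b$:

$$-O(\varepsilon)\le(\dot u-2b)^TW\dot u+b^TWb=(\dot u-2b)^T\dot g+\dot\lambda^T\dot H+b^TWb .$$

The first term on the right is $O(\varepsilon)$ by (17) and (22). Also $\dot\mu^T\dot G=O(\varepsilon)$ by (20) and (22). Since $\varepsilon=o(\bar c)$, we conclude that

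$$\sum_i\dot\delta_i\dot c_i\ge-O(\bar c). \tag{23}$$

If $\delta_i$ is bounded, then $\dot\delta_i\dot c_i=O(c_i)$. Otherwise $\delta_i\to+\infty$, $\operatorname{ord}\delta_i\le-1$ and $\operatorname{ord}c_i\ge1$. In that case (22) gives $\dot\delta_i\dot c_i\le-\frac12\delta_ic_i$ for small $t$.

Some index satisfies $c_i\ge\bar c/q$ for all small $t$, and for this index $\delta_i\to\infty$. Hence the left-hand side of (23), divided by $\bar c$, tends to $-\infty$. This is a contradiction.

Thus $\bar c/\varepsilon$ is bounded, and so is $\lambda$. Taking limits in (17) along a subsequence gives the KKT conditions. □

For a generic objective, analyticity is unnecessary and the conclusion is stronger.

**Theorem 4.** *Replace $\Phi(u)$ in (1) by $\Phi(u)+\pi^Tu$. For almost every $\pi\in\mathbb R^n$ the following holds. If a typical run of Algorithm 2 has an essential limit point $u^*$ that is feasible and satisfies MPEC-LICQ, then $u^*$ is a strict local minimizer and the whole sequence $\{u^k\}$ converges to $u^*$.*

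*Proof.* We begin with the genericity argument of [21]. For $\mathcal A\subset\mathcal N$, let $M_{\mathcal A}$ be the manifold on which $G(u)=0$, $u_{\mathcal A}=0$ and the columns of $G'(u)$ outside $\mathcal A$ have rank $\ell$. Consider the map

$$(u,\mu,a)\mapsto a-\nabla\Phi(u)-G'(u)^T\mu,$$

where $u\in M_{\mathcal A}$ and $a$ vanishes outside $\mathcal A$. Its domain has dimension $n$. By Sard's theorem, almost every $\pi$ is a regular value of all these maps and lies outside the images of the hypersurfaces $a_i=0$, $i\in\mathcal A$. Fix such a $\pi$ and absorb it into $\Phi$. Then every critical point of $\Phi$ on $M_{\mathcal A}$ is nondegenerate and has $a_i\ne0$ for all $i\in\mathcal A$.

Take $\mathcal A$ to be the complement of $\mathcal F$. By Theorem 3(a), $a^*$ is positive on the degenerate pairs and on the null components of $v^*$, and the Hessian in that theorem is positive definite on its subspace. Near $u^*$, feasibility forces the null member of each nondegenerate pair to remain zero. The standard second-order sufficient conditions therefore show that $u^*$ is a strict local minimizer.

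By MPEC-LICQ, a weakly stationary point near $u^*$ has a vector $a$ near $a^*$. So $a_i\ne0$ for all $i\in\mathcal A$, and the point is a critical point of $\Phi$ on $M_{\mathcal A}$. By nondegeneracy it equals $u^*$.

Hence there is a closed ball $\mathcal U$ centered at $u^*$ whose feasible points satisfy MPEC-LICQ, and among which $u^*$ is the only minimizer and the only weakly stationary point. For a state of stage $j$, including its endpoint, put

$$e=\Phi(u)-\Phi(u^*)+\bar\lambda_j^TH(u)+\frac{\|H(u)\|^2+\|p\|^2}{2\varepsilon_j}.$$

By (5), $e$ is nonincreasing within each late stage. We make two observations.

(A) Along any sequence of states with $j\to\infty$, $u\in\mathcal U$ and $\limsup e\le0$, we have $u\to u^*$ and $(\|H\|^2+\|p\|^2)/\varepsilon_j\to0$. Indeed, $H\to0$, so every limit point is feasible with objective value at most $\Phi(u^*)$.

(B) Take good iterates converging to $u^*$, and follow the run from each of them to the end of the next stage. On these stretches $\max\|u-u^*\|\to0$ and $\limsup\max e\le0$.

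To prove (B), note that $e\to0$ at the given iterates, by (4) and (20). The steps $u^{k+1}-u^k$ tend to zero, because the velocities are bounded, as shown in the proof of Lemma 1. If the stretches left a fixed small ball around $u^*$ within their first stage, the first exit points would contradict (A). So (A) applies at the end of that stage. Since $\varepsilon_j/\varepsilon_{j+1}$ is constant, $e\to0$ also at the beginning of the next stage, and the argument can be repeated there.

By (B), there is $r>0$ such that a good iterate of a late stage within distance $r$ of $u^*$ forces $u\in\mathcal U$ and $e\le1$ throughout the next stage. Good iterates with $u\in\mathcal U$ and $e\le1$ have only feasible limit points. These are weakly stationary by Theorem 3, so they equal $u^*$. Such iterates therefore eventually lie within $r$ of $u^*$.

Every late stage contains a good iterate. By induction, we can choose one in each late stage so that they converge to $u^*$. Now (B) gives $u^k\to u^*$. □

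Finally, the feasibility hypothesis can be removed for monotone equilibrium constraints. Let the free variables be $(x,y)$, and let

$$G=\big(C(x)+v,\ \ F(x,y)+\nabla_yS(x,y)z,\ \ S(x,y)+w\big). \tag{24}$$

**Theorem 5.** *Let $G$ be given by (24), and suppose that:*

*(i) $\Phi$, $C$, $F$ and $S$ are analytic;*

*(ii) the Jacobian of $F$ with respect to $y$ is everywhere positive definite;*

*(iii) the components of $C$ are convex, and $C(x)\le0$ for some $x$;*

*(iv) for each $x$, the components of $S(x,\cdot)$ are convex, and $S(x,y)\le0$ for some $y$;*

*(v) MPEC-LICQ holds at every feasible point.*

*Then, for almost every initial state, every limit point of the outer iterates of a bounded run of Algorithm 2 is a KKT point of (1).*

*Proof.* By Theorems 2 and 3(b), it suffices to show that KKT points of (19) are feasible. This is the argument of [2, Theorem 1], which we recall.

Let $r_1$ and $r_2$ be the second and third blocks of (24). The Jacobian $J$ of $r_1$ with respect to $y$ is positive definite. At a KKT point of (19), $J^Tr_1+\nabla_yS\,r_2=0$, and

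$$\alpha_i:=\nabla_yS_i^Tr_1+w_i^2z_i\ge0,\qquad\alpha_i':=[r_2]_i+w_iz_i^2\ge0,\qquad\alpha_iz_i=\alpha_i'w_i=0 .$$

Multiplying the first equation by $r_1^T$ gives

$$r_1^TJr_1+\sum_i\left(\alpha_i\alpha_i'+w_i^3z_i^3\right)=0 .$$

So $r_1=0$ and $w_iz_i=0$ for all $i$. It follows that $r_2$ is the positive part $S_+$ of $S$, and that $\nabla_yS\,S_+=0$. Thus $y$ minimizes the convex function $\|S_+(x,\cdot)\|^2$, and $r_2=0$ by (iv).

The conditions for $x$ and $v$ now read $C+v=C_+$ and $\nabla C\,C_+=0$. By (iii), $C+v=0$. □

**Remarks**

(i) The squared variables matter. Consider

$$\Phi=\tfrac12\left[(x-1)^2+(w-x)^2+(z-x)^2\right],$$

with one pair and no constraint $G$. Apply projected gradient steps to the augmented Lagrangian, with a prescribed first steplength. If $x^0<-1$ and $w^0,z^0>0$ are small, the first step gives $w=z=0$. By symmetry, $w=z$ from then on, whatever the later steplengths and parameters are. The only weakly stationary point with $w=z$ is $(1/3,0,0)$, where $a_w=a_z=-1/3$. So, for an open set of starting points, no limit point is M-stationary. In Algorithm 2 the symmetric initial states form a null set.

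(ii) Theorem 3(b) covers difficulties that perturbing the original data does not remove, because the objective does not depend on the lower-level multipliers. In (24) omit $C$, and take $\Phi=-x$, $F=1+y$ and $S=(x-y,-x-y)$. The point $x=y=0$, $w=0$, $z=(1,0)$ satisfies MPEC-LICQ and has $a_{w_2}=-1/2$, $a_{z_2}=0$. It is M-stationary and is not a KKT point. Such a point persists under small smooth perturbations of $\Phi$, $F$ and $S$ as functions of $(x,y)$, since $a_{z_1}=0$ still forces $a_{z_2}=0$.

(iii) Boundedness can be guaranteed in some cases. Suppose that $\bar\lambda_j=0$, $\Phi\ge0$, and $\|H(u(\xi))\|$ has bounded level sets. Then $E_k$ does not increase at a change of stage. By (5) and induction, all runs from a given bounded set of initial states are bounded if $j_0$ is large enough.

## 4 Conclusions

We have exhibited a general NLP algorithm for which the word "unlikely" in [2] can be replaced by "of probability zero". The algorithm uses neither Hessians nor noise, and it does not know which constraints express complementarity. Nevertheless, for analytic data, its bounded runs can converge to a feasible non-KKT point satisfying MPEC-LICQ only from a null set of initial states. Degenerate pairs and vanishing multipliers are both allowed. The reason is that a lightly damped iteration contracts volume too slowly to concentrate a set of positive measure near the saddle points of the subproblems.

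The results have limitations. The initial velocity, as well as the initial position, must avoid the exceptional set. The penalty parameter grows like $k^{\beta/3}$ with $\beta<1/6$, so the schedule is of theoretical interest only, and we have not optimized it. We prove nothing about the particular interior-point algorithms named in [2]. We also do not know whether the conclusion of Theorem 3(b) holds for the limits of almost all runs without momentum. Remark (ii) of Section 2 shows that such a result would have to use more than the smoothness of the subproblems.
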